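\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy

\title{On the Second-Order Sum Rate of Randomly Permuted Constant-Weight Codes in a Many-User Vector Disjunctive Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple access without feedback or block synchronization in the noiseless vector disjunctive channel. For many users, the bound on the probability of failure due to Frolov, Zyablov, Sidorenko and Fischer is trivial at relative sum rates above $\ln 2$. We use random codes with $n$ pulses per word, known to the base station, and decode them jointly by exhaustive search in a finite window. For large $n$ and at most $\ln2$ pulses per subchannel per tact, we derive a bound that holds for arbitrary offsets between the users. When the numbers of users and subchannels tend to infinity, and then $n$ grows, it gives failure probability $(1+o(1))2^{-n}$ at relative sum rate $1-(\frac12+o(1))n^{-1}(2/e)^n$. Both expressions, including the constants, are optimal among systems with a fixed number of pulses per tact, independent random permutations, and error probability at most $2^{-n/2}$. A reduced-complexity decoder is given for the case of many subchannels per user.
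\end{abstract}

\section{Introduction}
The noiseless vector disjunctive channel has $Q$ binary subchannels and is shared by $S\ge2$ active users. In each time unit $\tau$, called a tact, user $i$ sends a vector $\mathbf{x}_i^{(\tau)}\in\{0,1\}^Q$, and the base station observes
\[
\mathbf{y}^{(\tau)}=\mathbf{x}_1^{(\tau)}\vee\dots\vee\mathbf{x}_S^{(\tau)}.
\]
This models pulse signalling with an energy detector. With inputs of weight one it is the A~channel \cite{CW}. The relative sum rate $\rho$, the number of information bits per subchannel per tact, cannot exceed $1$ in reliable transmission.

Frolov, Zyablov, Sidorenko and Fischer \cite{FZSF}, extending \cite{OFZ}, gave a system based on Kautz--Singleton codes \cite{KS} and random permutations. It needs no feedback and no block synchronization. A word of a $q$-ary $(n,k,d)$ code is sent as $m$ pulses in each of $t=n/m$ tacts, and each user is decoded separately. Their Theorem~1 bounds the probability of failure by
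\begin{equation}\label{old}
p_*\le\sum_{W=d}^nA(W)\beta^W<q^k\beta^d,
\end{equation}
where $A(W)$ is the weight spectrum and $\beta=1-(1-m/Q)^{S-1}$. For $S>q\ln2+1$ they deduce that $\rho$ can approach $\frac{\log_2q-1}{\log_2q+1}\ln2$. The value $\ln2$ is the classical many-user limit for separate decoding \cite{CHV}.

Joint decoding is known to approach $\rho=1$. For fixed $S$ and long codes this follows from the capacity theorem for asynchronous channels \cite{Pol,HH}; error exponents are studied in \cite{FK}. Zhang and Huang \cite{ZH} reach $\rho=1$ for fixed $S$ with the codes used below, and their bounds for a growing number of users are a constant factor apart. Lancho, Fengler and Polyanskiy \cite{LFP} give finite-length achievability bounds for joint decoding in the synchronous unsourced A~channel, with a normal approximation for fixed $S$ and $Q$. In the related problem of sparse group testing, the first-order threshold was found in \cite{CGHL1,CGHL2}. For recent bounds on Kautz--Singleton codes in that problem see \cite{TS}.

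These results leave open how close to $1$ the rate can be when each of many unsynchronized users sends a message of fixed size, and how reliable each message can then be. We answer both questions for a class of systems that contains those of \cite{FZSF}.

We prove the following. Theorem~\ref{main} replaces \eqref{old} by a bound for random codes and joint decoding, valid for large $n$, $Sm\le Q\ln2$ and arbitrary offsets. In the many-user limit it removes the factor $q^k$ from \eqref{old} and gives
\[
p_*=(1+o(1))2^{-n},\qquad \rho=1-\frac{1+o(1)}{2n}\Big(\frac2e\Big)^n .
\]
Thus the gap to $1$ is exponentially small in the message length. Theorems~\ref{conv} and~\ref{rate} show that neither expression can be improved by any randomly permuted code with constant column weight, under any decoder with error probability at most $2^{-n/2}$. Compared with \cite{FZSF}, the price is a joint exhaustive search and a longer delay. Theorem~\ref{conc} reduces the complexity when $Q/S$ is large.

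\section{Basic signal-code construction}
We write $h$ for the binary entropy in nats and put
\[
n=mt,\quad \mu=m/Q,\quad \beta=1-(1-\mu)^{S-1},\quad \gamma=(2/e)^n .
\]

\subsection{Codes}
A \emph{cell} is a pair (subchannel, tact). A random word consists of $m$ pulses in each of $t$ consecutive tacts. Every pulse is placed in a uniformly random subchannel, independently of the others, so pulses may coincide. The word \emph{covers} the cells that contain its pulses. A code consists of $M\ge2$ independent random words. These are the Bloom filter inputs of \cite{ZH}, taken tact by tact. For $m=1$ they form a Kautz--Singleton code with $q=Q$ and a random outer code.

\subsection{Transmission}
A \emph{packet} is the transmission of one word, called its \emph{true} word. The other words of its code are \emph{false}. Every packet has its own independent code. Like the permutations in \cite{FZSF}, this code is known to the transmitter and to the base station.

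The starting tacts of the packets are arbitrary, do not depend on the codes, and are known to the base station. We assume only that at most $S$ packets are active in each tact. When $S$ users transmit without pauses,
\begin{equation}\label{rho}
\rho=\frac{S\log_2M}{Qt}=\frac{Sm}{Q\ln2}\cdot\frac{\ln M}{n}.
\end{equation}

\subsection{Reception}
Let the packet $P_0$ to be decoded occupy tacts $1,\dots,t$, and put $J_j=\{1-jt,\dots,(j+1)t\}$. The decoder has an integer parameter $D$ and observes the window $J=J_{2D}$.

An \emph{explanation} assigns to every packet that meets $J$ a word of its code, in such a way that the disjunction of these words equals the output on $J$. If all explanations assign the same message to $P_0$, the decoder outputs it. Otherwise it declares a failure. The true words form an explanation, so a wrong message is never output.

\subsection{Probability of failure}
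\begin{theorem}\label{main}
For every $\eta\in(0,\frac12]$ there are positive constants $c,C,n_0$ with the following property. Let $n\ge n_0$, $Sm\le Q\ln2$ and $M\le e^{(1-\eps)n}$, where
\begin{equation}\label{epscond}
\max\Big\{\Big(\frac12+\eta\Big)\frac{\gamma}{n},\ \frac{C\ln Q}{Q}\Big\}\le\eps<1 .
\end{equation}
Let $D=\lceil C(1/\eps+\ln S)\rceil$. Then, for all starting tacts and messages, the probability of failure for $P_0$ satisfies
\[
p_*\le p_0+e^{-0.74n}+e^{-c\eps Qt},
\]
where $p_0$ is the least of the three numbers
\[
(\beta+\mu)^n+M\mu,\quad \min_{0\le s\le1}M^s(\beta+\mu+\mu^s)^n,\quad 0.88^n .
\]
\end{theorem}

Note that $e^{-0.74n}=o(2^{-n})$. Put $B=\lfloor Q\ln2\rfloor$ and $N=B/m\ge S$, so that $Nn=Bt$. We have $\beta\le\frac12$, because
\[
(1-\mu)^{S-1}\ge e^{-(S-1)\mu/(1-\mu)}\ge e^{-S\mu}\ge\tfrac12 .
\]

For an explanation, let $U$ be the set of packets to which it assigns false words. Let $Nx_\tau$ be the number of packets of $U$ active in tact $\tau$. Put $\alpha_1=10^{-3}$. We call the explanation \emph{dense} if $x_\tau>\alpha_1$ for some $\tau\in J_D$, and \emph{sparse} otherwise. Theorem~\ref{main} follows by adding the bounds of Lemmas~\ref{dense} and~\ref{sparse} below. Treating distant and nearby alternatives separately is familiar from group testing \cite{CGHL1}.

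We begin with a single tact. Define
\[
G(x)=2x\ln2-(1+x)\ln(1+x),\qquad \kappa=\frac{4+\frac32\ln B}{B}.
\]

\begin{lemma}\label{coll}
Let $1\le k\le B$ and $x=k/B$. Place independently in one tact at most $B-k$ common pulses and two groups of $k$ pulses. The probability that the two groups, each taken with the common pulses, cover the same cells is at most $e^{-B(x+G(x)-\kappa)}$.
\end{lemma}
\begin{IEEEproof}
Adding common pulses preserves the event, so let there be $a=B-k$ of them. A cell is acceptable if it has a common pulse, or no pulse, or pulses of both groups. The exponential generating function of an acceptable cell is
\[
F(u,v,w)=2+e^{u+v+w}-e^v-e^w .
\]
Hence the probability equals $a!\,k!^2Q^{-(B+k)}[u^av^kw^k]F^Q$.

The coefficients of $F$ are nonnegative, so this coefficient is at most $F(u,v,v)^Qu^{-a}v^{-2k}$, with $0^0=1$. Take $u=\frac{a\ln2}{B+k}$ and $v=\frac{2k\ln2}{B+k}$. Then $u+v=\ln2$ and $F(u,v,v)=2$. Now use $2^Q\le e^{B+1}$, $Q\ln2\ge B$, and $j!\le e\sqrt B(j/e)^j$ for $0\le j\le B$. The probability is at most
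\[
e^4B^{3/2}e^{-k}4^{-k}(1+x)^{B+k},
\]
which is the stated bound.
\end{IEEEproof}

\begin{lemma}\label{dense}
Under the conditions of Theorem~\ref{main}, a dense explanation exists with probability at most $e^{-c\eps Qt}$.
\end{lemma}
\begin{IEEEproof}
Put $\xi=\eta/20$ and $\alpha=c_1\eps$. The small constant $c_1=c_1(\eta)$ is fixed in Step~1, and $n_0$ and $C$ are then taken large. By \eqref{epscond} and $1-\ln2<0.307$, we may assume that
\begin{equation}\label{alpha}
\ln(e/\alpha)\le0.32n .
\end{equation}
Call the case $\eps n<2\gamma$ \emph{critical}. Let $\chi(x)=(\frac12-3\xi)\gamma/n$ if the case is critical and $x\ge1-\xi$, and let $\chi(x)=0$ otherwise.

\emph{Step 1: the exponent.} Define
\[
\Gamma(x)=G(x)+\eps x-h(x)/n+\chi(x).
\]
We have $G(0)=G(1)=0$ and $-1\le G''<0$. Therefore $G\ge g$ on $[0.1,1-\xi]$ for some $g=g(\eta)>0$, and
\begin{align*}
G(x)&\ge(2\ln2-1)x-x^2/2,\\
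G(1-y)&\ge(1-\ln2)y-y^2/2 .
\end{align*}
We also use $h(y)\le y\ln(e/y)$. For $\alpha<x\le0.1$, inequality \eqref{alpha} gives $\Gamma(x)\ge x/100$. On $[0.1,1-\xi]$ we have $\Gamma\ge g/2$.

Now let $x=1-y$ with $y\le\xi$. If $y\ge n^{-2}$, then $nG(x)-h(x)\ge y(n/4-\ln(en^2))\ge0$. If $y<n^{-2}$, put $A=(1-\ln2)n-\frac1{2n}$. Then
\[
nG(x)-h(x)\ge y(A-\ln(e/y))\ge-e^{-A}\ge-(1+\xi)\gamma .
\]
So in both cases
\[
n\Gamma(x)\ge(1-\xi)\eps n-(1+\xi)\gamma+n\chi(x).
\]
The right side is at least $\eps n/3$ in the noncritical case. In the critical case it is at least $(\eta-5\xi)\gamma\ge\eta\eps n/3$.

Thus $\Gamma(x)\ge\min\{x/100,\,g/2,\,\eta\eps/3\}$ on $(\alpha,1]$. With $c_1=\min\{\alpha_1/2400,\,g/12,\,\eta/18\}$ we obtain
\begin{equation}\label{Gam}
\Gamma(x)\ge\begin{cases}\alpha/100,&x>\alpha,\\ 6\alpha,&x\ge\alpha_1/4.\end{cases}
\end{equation}

\emph{Step 2: a typical event.} In the noncritical case let $\mathcal T$ be the whole probability space. The rest of this step concerns the critical case.

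Given all true words, the false words of a packet $P$ are covered by the output independently, each with the same probability $\pi_P$. Let $T_P$ be the number of covered false words minus $(M-1)\pi_P$. Let $\mathcal T$ be the event that
\begin{enumerate}
\item[(i)] the output has weight at most $(\frac12+n^{-2})Q$ in each tact of $J_{2D+1}$;
\item[(ii)] for each $\tau\in J$, the sum of $T_P$ over the packets active at $\tau$ is at most $\xi N$.
\end{enumerate}

Here $Q\ge1/\eps>n/(2\gamma)$, so $\mu<2\gamma$. The expected weight in a tact is at most $(\beta+\mu)Q\le(\frac12+\frac1{2n^2})Q$. The weight depends on at most $Q$ independent pulses, each of which changes it by at most $1$. By the bounded differences inequality \cite{McD}, (i) fails in a given tact with probability at most $e^{-Q/(2n^4)}\le e^{-\eps Qt}$.

Under (i), $\pi_P\le2^{-n}e^{2/n}$ and $M\pi_P\le e^{2/n}/\gamma$. Given the true words, the $T_P$ are independent and
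\begin{equation}\label{mgf}
\E e^{sT_P}\le\exp\big(M\pi_P(e^s-1-s)\big).
\end{equation}
For $s=\xi\gamma/4$ this is at most $e^{2s^2/\gamma}$. So, given (i), condition (ii) fails in a given tact with probability at most $e^{-\xi^2\gamma N/8}\le e^{-\xi^2\eps Bt/16}$.

\emph{Step 3: localization.} Take a dense explanation and $\tau_0\in J_D$ with $x_{\tau_0}>\alpha_1$. Let $\Delta\ni\tau_0$ be the maximal interval in $J$ on which $x_\tau>\alpha$. Let $U'$ consist of the packets of $U$ that meet $\Delta$, and let $U''\subseteq U'$ consist of those not contained in $\Delta$. Then the following event $\mathcal E$ occurs: some choice of false words for the packets of $U'$ leaves the output on $\Delta$ unchanged.

Now fix $\tau_0$, $\Delta$ and $U'$. For a residue $r$ modulo $t$, put $\Delta_r=\{\tau\in\Delta:\tau\equiv r\}$. Let $w(x)=e^{-B(G(x)+\eps x-\kappa)}$. We claim that, for every $r$,
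\begin{equation}\label{oneU}
\Pr(\mathcal E\cap\mathcal T)\le e^{(n+1)|U''|}\prod_{\tau\in\Delta}w(x_\tau)\prod_{\tau\in\Delta_r}e^{-Bt\chi(x_\tau)} .
\end{equation}
The number of choices of false words is at most
\[
e^{n|U''|}\prod_{\tau\in\Delta}e^{(1-\eps)Bx_\tau}.
\]
For a fixed choice the tacts are independent, and Lemma~\ref{coll} applies in each of them. This proves \eqref{oneU} in the noncritical case.

In the critical case, fix a choice and condition on all true words and on the chosen false words. Assume that (i) holds and that the output on $\Delta$ is unchanged. Bound the indicator of (ii) by
\begin{equation}\label{tilt}
\prod_{\tau\in\Delta_r:\ x_\tau\ge1-\xi}\Big(e^{\gamma\xi N}\prod_{P\text{ active at }\tau}e^{-\gamma T_P}\Big).
\end{equation}
No packet appears twice, so the factors are conditionally independent. Apply \eqref{mgf} with $s=-\gamma$ to the words not yet fixed. This gives
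\[
\E e^{-\gamma T_P}\le e^{M\pi_P\gamma^2/2+\gamma\pi_P}\le e^{(1/2+\xi)\gamma}.
\]
If $P\in U'\setminus U''$, its chosen word is covered, and we gain a further factor $e^{-\gamma}$. In each tact appearing in \eqref{tilt}, at most $N$ packets are active and at least $(1-\xi)N$ of them lie in $U'$. So the expectation of \eqref{tilt} is at most $e^{\gamma|U''|}$ times a factor $e^{-(1/2-3\xi)\gamma N}$ for each such tact. This proves \eqref{oneU}.

\emph{Step 4: summation.} For each $U'$ choose the residue $r$ that maximizes $\prod_{\Delta_r}w(x_\tau)$. Then
\[
\prod_{\tau\in\Delta}w(x_\tau)\le\prod_{\tau\in\Delta_r}w(x_\tau)^t .
\]
Every packet contained in $\Delta$ is active in exactly one tact of $\Delta_r$. Hence $U'$ is determined by $U''$ and by its active subsets in the tacts of $\Delta_r$. For fixed $\tau_0,\Delta,r$, the sum of \eqref{oneU} is therefore bounded by a product of one factor for $U''$ and one factor for each tact of $\Delta_r$.

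In one tact there are at most $e^{Nh(x)}$ subsets of size $xN$. So the factor of a tact is at most $S\max_xe^{-Bt(\Gamma(x)-\kappa)}$. For large $C$, both $\kappa$ and $(\ln S)/B$ are at most $\alpha/400$. By \eqref{Gam}, this factor is at most $e^{-\alpha Bt/200}$. It is at most $e^{-5\alpha Bt}$ if we require $x\ge\alpha_1/4$.

Each packet of $U''$ is active in one of the two tacts adjacent to $\Delta$. Suppose first that $\Delta$ contains no endpoint of $J$. Then $x_\tau\le\alpha$ in both adjacent tacts, and by \eqref{alpha} the factor for $U''$ is at most
\[
e^{2Nh(\alpha)+2\alpha N(n+1)}\le e^{3\alpha Bt}.
\]
At least $(\alpha_1-2\alpha)N$ packets of $U'\setminus U''$ are active at $\tau_0$. Each of them is active in one of the at most two tacts of $\Delta_r$ at distance less than $t$ from $\tau_0$. One of these tacts thus has $x_\tau\ge\alpha_1/4$, and the sum is at most $2e^{-2\alpha Bt}$.

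Suppose next that $\Delta$ contains an endpoint of $J$. Then $|\Delta_r|\ge D\ge800/\alpha$, and the factor for $U''$ is at most $4^Se^{2S(n+1)}\le e^{3Bt}$. The sum is at most $e^{-Bt}$.

There are at most $|J|^4$ triples $(\tau_0,\Delta,r)$. Together with Step~2, the probability in question is $O(|J|^4e^{-c_2\eps Qt})$, where $c_2>0$ depends only on $\eta$. Finally, $|J|\le13CQt$ and $\eps Qt\ge Ct\ln Q$. So for large $C$ the lemma holds with $c=c_2/2$.
\end{IEEEproof}

\begin{lemma}\label{sparse}
Under the conditions of Theorem~\ref{main}, a sparse explanation with $P_0\in U$ exists with probability at most $p_0+e^{-0.74n}$.
\end{lemma}
\begin{IEEEproof}
Such an explanation requires $1/N\le\alpha_1$, so we may assume $\mu\le10^{-3}$. We use negative association of occupancy numbers \cite{DR} in the following form: for independently placed pulses, the probability that all cells of a given set are covered is at most the product of the individual probabilities.

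\emph{Step 1: a tree of packets.} For $\K\subseteq U$, a \emph{hole} of $\K$ is a cell whose output changes from $1$ to $0$ when only the packets of $\K$ switch to their assigned words. A hole in $J$ must be covered by the assigned word of some packet of $U\setminus\K$.

Start with $\K_0=\{P_0\}$. To build $\K_{j+1}$, begin with $\K=\K_j$. While some true pulse of a packet of $\K_j$ lies in a hole of $\K$, add to $\K$ a packet of $U\setminus\K$ whose assigned word covers that hole, and attach it as a child to that pulse. The final set is $\K_{j+1}$. A filled hole stays filled, so each pulse receives at most one child.

The packets of $\K_j$ lie in $J_j$. Hence $|\K_D|\le(2D+1)S<(5/4)^D$ for large $C$. So there is $j<D$ such that $l=|\K_{j+1}|$ and $l'=|\K_j|$ satisfy $l'\ge4l/5$. Put $\K=\K_{j+1}$.

Consider the $2nl$ pulses of the true and assigned words of $\K$. Call a pulse \emph{constrained} if it belongs to an assigned word, or to the true word of a packet of $\K_j$. There are $n(l+l')$ constrained pulses. If one of them is alone in its cell among these $2nl$ pulses, that cell must be covered by the true word of a packet outside $\K$. For an assigned pulse this is because the output there is $1$. For a true pulse it is because the cell is not a hole.

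\emph{Step 2: $l\ge2$.} We count the possible descriptions of this structure. There are at most $\binom{nl}{l}\le(en)^l$ rooted $n$-ary trees with $l$ vertices. For each child there are at most $Sm\le Q$ choices of the packet and of the pulse that fills the hole. There are at most $e^{nl}$ choices of false words and $2^l$ choices of $\K_j$. We count only descriptions with distinct packets, at most $\alpha_1N$ of which are active in any tact.

Fix a description. Its $l-1$ prescribed coincidences have probability $Q^{-(l-1)}$. Given them, reveal the pulses other than the $l-1$ filling pulses one at a time. Let $R$ count those that land on a previously revealed pulse. Each does so with conditional probability at most $2\alpha_1$, so
\[
\E4^R\le(1+6\alpha_1)^{2nl}\le e^{0.012nl}.
\]
At least $n(l+l')-2(R+l-1)$ constrained pulses are alone. The packets outside $\K$ are independent of all these pulses and cover each such cell with probability at most $\beta\le\frac12$. By negative association, the total contribution of a given $l$ is at most
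\[
(8en)^l\exp\Big(n\big[(1.012-\ln2)l-\lceil4l/5\rceil\ln2\big]\Big).
\]
The square bracket is at most $-0.748-0.14(l-2)$. This is checked directly for $l=2,3,4$, and for $l\ge5$ the bracket is at most $-0.235l$. So the sum over $l\ge2$ is at most $e^{-0.74n}$ for large $n$.

\emph{Step 3: $l=1$.} Let $Z$ be the number of cells covered by the true word of $P_0$ and by no other true word. Some false word of $P_0$ must cover all of them. This has probability at most $\E\min\{1,M\mu^Z\}$.

Let $0\le z\le1$ and $\theta=\beta+(1-\beta)z$. Condition on the true word of $P_0$, and let it cover $d$ cells. Then $z^Z$ is the product over these cells of $z+(1-z)\mathbf 1\{\text{covered by others}\}$. Expanding the product and using negative association bounds its expectation by $\theta^d$. Each pulse of the true word lands on an earlier one with conditional probability at most $\mu$. Therefore
\[
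\E z^Z\le(\theta+(1-\theta)\mu)^n\le(\beta+\mu+z)^n .
\]
Taking $z=0$ gives the bound $(\beta+\mu)^n+M\mu$. Taking $z=\mu^s$ and using $\min\{1,y\}\le y^s$ gives $M^s(\beta+\mu+\mu^s)^n$. For $s=\frac14$ and $\mu\le10^{-3}$ the latter is less than $0.88^n$.
\end{IEEEproof}

\subsection{Minimal number of tacts and maximal number of users}
Take $\eps=1/n$ in Theorem~\ref{main}. This is allowed if $n\ge n_0$ and $Q/\ln Q\ge Cn$. The theorem then applies with
\[
t=\Big\lceil\frac{\ln M+1}{m}\Big\rceil,\qquad S=\Big\lfloor\frac{Q\ln2}{m}\Big\rfloor .
\]
So a pulse carries about one nat. At this load $\beta\to\frac12$ as $S\to\infty$. The sum in \eqref{old} is at least $(M-1)\beta^n$ with $M=q^k$, so it certifies at most about one bit per pulse.

We now bound what other codes can do. Call a system \emph{regular} if the following conditions hold.
\begin{itemize}
\item All $S$ users send packets of $t$ tacts without pauses, with arbitrary fixed offsets and independent uniform messages.
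\item Each packet has a code of $M\ge2$ binary $Q\times t$ matrices with exactly $m$ ones in every column.
\item Each transmitted column undergoes an independent uniform permutation.
\end{itemize}
The codes may vary between packets and may be random, independently of the messages and permutations. The systems of \cite{FZSF} are regular for every $q$, $m$ and outer code. Ours is regular for $m=1$, since permutations do not change its distribution.

The decoder may be arbitrary, and may use all codes, all permutations and the entire output. Let $p$ be the supremum, over packets, of the probability that the message is not recovered correctly.

\begin{theorem}\label{conv}
\textup{(a)} Every regular system has $p\ge(\beta-\mu)^n-1/M$.

\textup{(b)} Fix $m,t,M$. Consider regular systems with $Q\to\infty$, $Sm/Q\to\lambda\in(0,\infty)$ and $\limsup p\le p_r<\frac12$. Then, with $b=1-e^{-\lambda}$,
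\begin{equation}\label{upper}
(1-p_r)\ln M-h(p_r)\le\frac{nh(b)}{\lambda}-\frac{1-b^n}{2Mb^n+1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
(a) This is the analogue of the disguised-item argument in group testing \cite{CGHL2}. Let $\nu$ be the number of words of a packet that are covered by the other users. All these words give the same output, so $p\ge(\E\nu-1)/M$. If the other users cover $z\ge m$ cells in a tact, a permuted column is covered with probability at least $(z/Q-\mu)^m$. Since $\E z=\beta Q$, Jensen's inequality and independence of the tacts give $\E\nu\ge M(\beta-\mu)^n$.

(b) All entropies are conditioned on the unpermuted codes. Let $Y$ be the output in $T$ consecutive tacts. The number of packets contained in these tacts is $K=ST/t+O(S)$. Let $\Pi_P$ denote the permutations of such a packet $P$, and let $\Pi$ denote all permutations. Give the decoder the messages of all remaining packets. Fano's inequality and the independence of the $\Pi_P$ yield
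\begin{align*}
K\big((1-p)\ln M-h(p)\big)&\le H(Y\mid\Pi)\\
&\le H(Y)-\sum_PI(Y;\Pi_P).
\end{align*}
Also $H(Y)\le TQ\,h(1-(1-\mu)^S)$. We divide by $K$, let $T\to\infty$, and then let $Q\to\infty$. It remains to bound $I(Y;\Pi_P)$ from below.

Let $V$ be the union of the supports of the words of $P$, so $|V|\le Mn$. Undo the permutations of $P$ and restrict the output to $V$. By data processing, $I(Y;\Pi_P)$ is at least the relative entropy between the law of this restriction and its law when $Y$ is replaced by an independent copy.

Any $j$ given cells of a tact are all missed by $S$, or by $S-1$, users with probability tending to $e^{-\lambda j}$. So the two laws converge to those of $X\vee W$ and $X$. Here $X\in\{0,1\}^V$ has independent Bernoulli($b$) entries, and $W$ is an independent uniform word of the code. The law of $X$ has full support, and up to relabelling there are only finitely many codes. Hence the relative entropy converges, uniformly over codes, to the relative entropy $\Lambda$ of these limits.

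Let $\nu(z)$ be the number of words covered by $z$, and put $L=Mb^n$. The density of $X\vee W$ with respect to $X$ is $f=\nu/L$. We use the inequality
\[
f\ln f-f+1\ge\frac{3(f-1)^2}{2(f+2)},\qquad f\ge0,
\]
known from the proof of Pinsker's inequality \cite{Kem}. Since $\E f(X)=1$, it gives
\[
\Lambda\ge\frac92\,\E\Big[\frac1{f(X)+2}-\frac1{f(X\vee W)+2}\Big].
\]
We always have $f(X\vee W)\ge f(X)$. The difference is at least $1/L$ if $X$ does not cover $W$, which has conditional probability $1-b^nf(X)$. Therefore $\Lambda\ge\frac92\E\psi(f(X))$, where
\[
\psi(f)=\frac{1-b^nf}{L(f+2)(f+2+1/L)} .
\]
On $[0,b^{-n}]$ this is a product of nonnegative decreasing convex functions, so it is convex. By Jensen's inequality,
\[
\Lambda\ge\frac92\psi(1)=\frac{1-b^n}{2L+2/3},
\]
and \eqref{upper} follows.
\end{IEEEproof}

\begin{remark}
The quantity $\Lambda$ is a channel resolvability divergence. Its exponent for random codes is known \textup{\cite{PTM}}. Here we needed the leading constant, for every code.
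\end{remark}

\subsection{Sum rate}
Call a sequence of regular systems \emph{admissible for $n$} if $m,t,M$ are fixed, $mt=n$, $Q\to\infty$, the ratio $Sm/Q$ has a finite positive limit, and $\limsup p\le2^{-n/2}$. Let $\rho^*_\infty(n)$ be the supremum of $\lim\rho$ over such sequences.

\begin{theorem}\label{rate}
As $n\to\infty$,
\[
\rho^*_\infty(n)=1-\frac{1+o(1)}{2n}\Big(\frac2e\Big)^n .
\]
For arbitrary offsets, a rate of this form is attained with no wrong decisions and with $\limsup p_*\le(1+o(1))2^{-n}$. Every admissible sequence with $\lim\rho\ge1-\gamma/n$ has $\liminf p\ge(1-o(1))2^{-n}$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{main} with $m=1$, $t=n$, $S=\lfloor Q\ln2\rfloor$, $\eps=(\frac12+\eta)\gamma/n$ and $M=\lfloor e^{(1-\eps)n}\rfloor$. As $Q\to\infty$ we get $\limsup p_*\le2^{-n}+e^{-0.74n}$. By \eqref{rho}, $\lim\rho=1-\eps-O(e^{-n})$. Let $\eta$ tend to zero sufficiently slowly with $n$. This proves achievability.

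Conversely, take an admissible sequence whose limiting rate $\rho=\lambda\ln M/(n\ln2)$ is at least $1-\gamma/n$. Put $p_r=2^{-n/2}$ and $\delta=p_r+h(p_r)/\ln2$. Since $2^{-1/2}<2/e$, we have $\delta=o(\gamma/n)$. As $M\ge2$, inequality \eqref{upper} gives
\begin{equation}\label{fin}
(1-\delta)\rho\le\frac{h(b)}{\ln2}-\frac{\lambda}{n\ln2}\cdot\frac{1-b^n}{2Mb^n+1}.
\end{equation}
Hence $\rho=1+O(\gamma/n)$ and $h(b)\ge\ln2-O(\gamma/n)$. It follows that $b=\frac12+O(\sqrt\gamma)$, $\lambda=\ln2+O(\sqrt\gamma)$ and $\ln M=n+o(1)$. Thus $b^n=(1+o(1))2^{-n}$ and $Mb^n=(1+o(1))/\gamma$.

Substituting into \eqref{fin} yields $\rho\le1-(\frac12-o(1))\gamma/n$. Theorem~\ref{conv}(a) gives $\liminf p\ge b^n-1/M=(1-o(1))2^{-n}$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{main} also covers a small number of users. Fix $S\ge2$, and take $m=\lfloor B/S\rfloor$, $\eps=C\ln Q/Q$ and $M=\lfloor e^{(1-\eps)n}\rfloor$. Then $\rho=1-O(\ln Q/Q)$ and $p_*\to0$ as $Q\to\infty$, for every $t$ and all offsets.
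\end{remark}

\begin{remark}
The decoding delay is $O(t(1/\eps+\ln S))$ tacts. At the rate of Theorem~\ref{rate} this is exponential in $n$. The constants $C$ and $n_0$ produced by the proof are large, and we make no numerical claims for short codes.
\end{remark}

\section{Reduced-complexity decoding}
The cost of the joint search is exponential in $S$. When there are many subchannels per user, this can be avoided by concatenation \cite{For} with an outer erasure-correcting code, as in \cite{FZSF}. We also spread the users randomly over subranges, so that every inner decoder deals with a bounded number of them.

\begin{theorem}\label{conc}
Fix $\delta\in(0,0.1)$ and $t$. There are $c',C'>0$ such that, for any fixed set of $S\ge2$ users and any $Q\ge C'S$, there is a system with $\rho\ge1-8\delta$ and $p_*\le e^{-c'Q/S}$ for all offsets. Its decoder makes no wrong decisions and uses $O((Q/S)^3)$ operations per packet. All constants depend on $\delta$ and $t$.
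\end{theorem}
\begin{IEEEproof}
Choose a large constant $S_0$, and then a large constant $Q_0$. Put
\[
g=\max\{1,\lfloor S/S_0\rfloor\},\qquad S'=\lfloor(1+\delta)S/g\rfloor\le3S_0 .
\]
Form $n_O=\lfloor Q/(gQ_0)\rfloor=\Theta(Q/S)$ groups, each consisting of $g$ subranges of $Q_0$ subchannels. Every user selects, once and for all, an independent uniform subrange in each group. The base station knows these selections.

The subrange selected by a given user holds more than $S'$ users with probability at most $\delta$. This is trivial for $g=1$, and otherwise follows from Chebyshev's inequality. An overloaded subrange is treated as an erasure.

In each subrange use Theorem~\ref{main} with $Q_0$ subchannels, $S'$ users, $\eta=\frac12$, $\eps=\delta$ and $m=\lfloor Q_0\ln2/S'\rfloor$. Let $M$ be the largest allowed power of two. For large $Q_0$ the inner failure probability is at most $\delta$, and $\log_2M\ge(1-2\delta)Q_0t/S'$. Each inner decoding takes a bounded number of operations.

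By the Gilbert--Varshamov bound, for large $Q_0$ and $C'$ there is a linear code over $GF(M)$ of length $n_O$, rate at least $1-4\delta$ and distance greater than $3\delta n_O$. Send one of its symbols in each group. The symbols are erased independently, each with probability at most $2\delta$. By Hoeffding's inequality, Gaussian elimination fails with probability at most $e^{-2\delta^2n_O}$. Finally, for large $C'$,
\[
\rho\ge\frac{(1-4\delta)(1-2\delta)}{1+\delta}\cdot\frac{n_OgQ_0}{Q}\ge1-8\delta .
\]
\end{IEEEproof}

\section{Conclusion}
We have bounded the probability of failure of joint window decoding of random codes in the vector disjunctive channel, for large $n$, $Sm\le Q\ln2$ and arbitrary offsets. In the many-user limit the bound no longer contains the code size as a factor. Together with the converse, it determines the best relative sum rate of regular systems with error probability at most $2^{-n/2}$, namely $1-(\frac12+o(1))n^{-1}(2/e)^n$. At that rate the best probability of failure is $(1+o(1))2^{-n}$. When $Q/S$ is large, any fixed rate below $1$ is reached with polynomial complexity. We do not know whether the exponentially small gap can be attained with complexity polynomial in the number of users.

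\end{document}
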